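# How Far Can the Neurons Move? The Stability Radius of Random ReLU Activation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence proofs for wide two-layer ReLU networks confine each neuron to a ball around its random initial position and show that a Gram matrix keeps its smallest eigenvalue there. He (2022) did this for the binary activation matrix of $n$ inputs, with a radius of order $n^{-1/2}$. We determine the largest possible radius. For angularly separated inputs whose data matrix has smallest singular value at least $\nu$, the worst-case radius is
$$\max\{n^{-1/2},\ \min\{\nu,\ n^{-1/4}\}\}$$
up to logarithmic factors, at every width from nearly linear to polynomial. Below this radius the whole spectrum is preserved multiplicatively. Above it the activation matrix can be made exactly singular. The same law holds for the smallest eigenvalue of the neural tangent kernel when $\nu$ is at most a small constant. In the very high-dimensional setting of He, the exponent is therefore $1/4$. Under angular separation alone it is $1/2$, because of an arithmetic obstruction that already occurs for random Boolean inputs.

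**Keywords:** Activation Matrix, Random Matrix, Neural Tangent Kernel, Weight Perturbation, Chaining, Parity

## 1 The Big Picture

### 1.1 The Moving-Distance Puzzle

The activation matrix of a ReLU layer records which of the $m$ neurons fire on which of the $n$ inputs. For a wide random layer it has full row rank. Suppose that an adversary may move every neuron by a distance $R$. *How large must $R$ be before the adversary can destroy the smallest singular value, or the rank itself?*

The answer marks the limit of every argument that controls this spectrum on a ball around initialization.

### 1.2 Prior Art and Limitations

(1) **Tangent kernels.** Let $\lambda_0$ be the smallest eigenvalue of the limiting neural tangent kernel (NTK). Du et al. (2019) allow $R\asymp\lambda_0/n^2$, and Song and Yang (2019) allow $R\asymp\lambda_0/n$. The Jacobian estimate of Oymak and Soltanolkotabi (2020) allows $R\asymp\lambda_0/\|X\|_2^2$, which is again $\lambda_0/n$ when the inputs share a common direction. Razborov (2022) counts activation changes more finely for uniformly random inputs.

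(2) **Activation matrices.** He (2022) studies the activation matrix through an angle matrix with smallest eigenvalue $\lambda^*$ and through the separation angle $\theta^*$. By estimating the probability that two patterns can flip together, that paper reaches $R\asymp\sqrt{\lambda^*\sin\theta^*/n}$, assuming $\sigma_{\min}(X)\ge1/\mathrm{polylog}(n)$ and $m\ge n^2\,\mathrm{polylog}(n)$. Becchetti, Russo and Skorupinski (2026) give dimension-free bounds for the sign matrix of unperturbed random weights.

These are all sufficient conditions. We know of no matching obstruction, and of no radius beyond order $n^{-1/2}$ for the activation matrix.

### 1.3 Reflections and Motivations

The estimate of He (2022) charges a neuron for every pattern that it could flip, each with the worst sign. A neuron, however, has only one displacement with which to produce all these flips.

For orthonormal inputs, flipping $k$ patterns costs a distance of about $k^{3/2}/n$. A signed sum of $n$ patterns can be cancelled with about $\sqrt n$ flips, which suggests the radius $n^{-1/4}$. For correlated inputs, one displacement really can flip about $Rn$ patterns. The question is then whether those flips can be aligned with a prescribed sign vector.

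### 1.4 Contributions and Key Intuitions

1. **Stability up to $n^{-1/4}$ (Theorem 1).** A lower bound on $\sigma_{\min}(X)$ puts independent noise into the preactivations. This noise prevents alignment: the number of flippable patterns enters the bound only through its cube root. No bound on $\|X\|_2$ is needed.
2. **Collapse at $n^{-1/4}$ (Theorems 2 and 3).** Every data set satisfying a mild spectral condition loses rank near this radius. For an explicit data set the NTK collapses there too.
3. **An arithmetic obstruction at $n^{-1/2}$ (Theorem 4).** Rounding Gaussian weights to odd multiples of a small step correlates a halfspace with parity. On Boolean inputs this aligns the flips.

Theorem 5 combines these results into the law stated in the abstract.

### 1.5 Main Mathematical Tools

The cube-root inequality combines Gaussian PAC-Bayes smoothing (Langford and Shawe-Taylor, 2002) with the truncated chaining of Ossiander (1987). PAC-Bayes bounds and chaining were combined earlier by Audibert and Bousquet (2007).

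The correlation of majority with parity is classical (O'Donnell, 2014). For Gaussian weights the correlation is exponentially small (Shoshani and Shamir, 2025), and Abbe et al. (2024) study how discrete and perturbed initializations differ in learning parity. We show that a polynomially large correlation, of either sign, occurs very close to a typical Gaussian weight vector.

### 1.6 Roadmap

Section 2 defines the radii, Section 3 states the results, and Section 4 proves them. Section 5 lists open questions.

## 2 Problem Formulation

### 2.1 Network Architecture and Model Setup

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, $n\ge2$, have unit columns with pairwise angles $\theta_{ij}$. Put
$$G=X^\top X,\qquad \sigma=\lambda_{\min}(G)^{1/2},\qquad \theta^*=\min_{i\ne j}\min\{\theta_{ij},\pi-\theta_{ij}\}.$$
We assume $\theta^*>0$ and allow $\sigma=0$. Let $\phi(t)=\max\{t,0\}$ and $\phi'(t)=\mathbb I\{t\ge0\}$. For weights $W=(w_1,\dots,w_m)$ define
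$$\Psi(W)=\phi'(X^\top W),\qquad K(W)=\frac1m\Psi(W)\Psi(W)^\top,\qquad H(W)=G\circ K(W).$$
Here $\Psi$ is the activation matrix. The matrix $H$ is the hidden-layer NTK of the network $m^{-1/2}\sum_ra_r\phi(w_r^\top x)$ with $a_r=\pm1$. It satisfies
$$v^\top H(W)v=\frac1m\sum_r\Big\|\sum_iv_i\Psi_{ir}(W)\,x_i\Big\|^2.\tag{1}$$

The initial weights $w_r(0)$ are independent $\mathcal N(0,I_d)$ vectors. The angle matrix is $\mho=\mathbb EK(W(0))$, with entries $(\pi-\theta_{ij})/2\pi$. Thus
$$\mho=\sum_{k\ge0}\kappa_kG^{\circ k},\qquad\text{where}\quad \sum_{k\ge0}\kappa_kt^k=\frac14+\frac{\arcsin t}{2\pi}.\tag{2}$$
All $\kappa_k$ are nonnegative, and $\kappa_k\asymp k^{-3/2}$ for odd $k$. Put $H^\infty=G\circ\mho$, $\lambda^*=\lambda_{\min}(\mho)$ and $\lambda_0=\lambda_{\min}(H^\infty)$. Since $G^{\circ k}\to I$, we have $\lambda^*>0$.

Let $\mathcal B(R)=\{W:\max_r\|w_r-w_r(0)\|\le R\}$. Each radius below is the infimum of those $R$ for which some $W\in\mathcal B(R)$ has the stated property.

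| Radius | Property of $W$ |
|---|---|
| $R_{\rm act}$ | $\lambda_{\min}(K(W))\le\lambda^*/2$ |
| $R_{\rm sing}$ | $\operatorname{rank}\Psi(W)<n$ |
| $R_{\rm ntk}$ | $\lambda_{\min}(H(W))\le\lambda_0/2$ |

Note that $R_{\rm act}\le R_{\rm sing}$.

### 2.2 Notations and Standard Facts

We write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean or spectral norm. The standard normal distribution function is $\Phi$, and $\rho_t$ is the density of $\mathcal N(0,t)$. We put $\ell=\log(mn)$ and $(1-\mathbb E)Y=Y-\mathbb EY$. The letters $c,C$ denote positive absolute constants.

Besides the usual scalar concentration inequalities (Boucheron, Lugosi and Massart, 2013), we use three facts.

**(F1) Schur's theorem.** If $A\preceq B$, then $G\circ A\preceq G\circ B$. In particular, $\lambda_{\min}(H(W))\ge\lambda_{\min}(K(W))$ and $\lambda_0\ge\lambda^*$.

**(F2) Matrix Bernstein** (Tropp, 2015). Let $\bar A$ be the average of $m$ independent copies of an $n\times n$ matrix $A$ with $0\preceq A\preceq LI$. With probability at least $1-n^{-5}$,
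$$\|\bar A-\mathbb EA\|\le C\sqrt{\|\mathbb EA\|L\log n/m}+CL\log n/m.$$
On this event $\|\bar A\|\le2\|\mathbb EA\|+CL\log n/m$.

**(F3) Donsker–Varadhan.** For probability measures $P,Q$ and bounded $f$, we have $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.

## 3 Theoretical Guarantees and Implications

**Theorem 1 (Stability of the Whole Spectrum).** *There are absolute constants $c_\star,C_\star>0$ with the following property. Let $0<\varepsilon\le1/2$ and $\gamma=\varepsilon^2\lambda^*$, and put*
$$R_1=\min\Big\{\gamma,\Big(\frac{\gamma\sin\theta^*}{n}\Big)^{1/2}\Big\},\qquad R_2=\min\Big\{\gamma,\Big(\frac{\gamma^3\sin\theta^*}{n}\Big)^{1/4},\frac{\varepsilon\sigma}{\sqrt{\log(n/\gamma)}}\Big\}.$$
*Suppose that $m\ge C_\star\gamma^{-2}n\log n$ and $R\le c_\star\max\{R_1,R_2\}$. With probability at least $1-1/n$, every $W\in\mathcal B(R)$ satisfies*
$$(1-\varepsilon)\mho\preceq K(W)\preceq(1+\varepsilon)\mho,\qquad(1-\varepsilon)H^\infty\preceq H(W)\preceq(1+\varepsilon)H^\infty.$$

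**Remark.** The radius $R_1$ is essentially that of He (2022), and $R_2$ is new. We have $\lambda^*\ge\sigma^2/2\pi$ and $\sin\theta^*\ge\sigma$. Hence $R_2\ge n^{-1/4}/\mathrm{polylog}(n)$ for fixed $\varepsilon$ under the hypotheses of that paper.

| Reference | Matrix | Order of the radius |
|---|---|---|
| Du et al. (2019) | $H$ | $\lambda_0/n^2$ |
| Song and Yang (2019) | $H$ | $\lambda_0/n$ |
| Oymak and Soltanolkotabi (2020) | $H$ | $\lambda_0/\Vert X\Vert^2$ |
| He (2022) | $K$ | $(\lambda^*\sin\theta^*/n)^{1/2}$ |
| Theorem 1 | $K$ and $H$ | $((\lambda^*)^3\sin\theta^*/n)^{1/4}$ |

*Table 1: Guaranteed radii when $\sigma\ge1/\mathrm{polylog}(n)$.*

**Theorem 2 (Loss of Rank at $n^{-1/4}$).** *If $\|X\|^2\le c\sigma^4n/\ell$, then with probability at least $1-1/n$,*
$$R_{\rm sing}\le C\sigma^{-1}\ell^{3/4}n^{-1/4}.$$

**Remark.** Since $\|X\|^2\le n$ always holds, this hypothesis is mild when $\sigma\ge1/\mathrm{polylog}(n)$. At polynomial widths covered by Theorem 1, the exponent $1/4$ is then exact for each such data set.

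**Theorem 3 (Collapse of the NTK at $n^{-1/4}$).** *There are an absolute constant $\beta>0$ and data sets with $\theta^*\ge\pi/4$, $\sigma\ge\beta$ and $\lambda^*\ge c$ for which*
$$\max\{R_{\rm act},R_{\rm ntk}\}\le Cn^{-1/4}$$
*with probability tending to one as $m,n\to\infty$.*

**Remark.** For these data and $m\ge Cn\log n$, both radii are $\Theta(n^{-1/4})$, with no logarithmic gap.

**Theorem 4 (The Arithmetic Obstruction).** *Let $D\ge C\ell^2$ be an integer and $\nu\ge0$. Suppose that $\bar\nu:=\max\{\nu,n^{-1/2}\}\le n^{-1/4}D^{-2}$. Draw $b_1,\dots,b_n$ independently and uniformly from $\{\pm1\}^D$, and put*
$$x_i=\big(\sqrt{1-\nu^2}\,b_i/\sqrt D,\ \nu e_i\big)\in\mathbb R^{D+n}.$$
*Then $\sigma=\nu$. With probability at least $1-1/n$ over the data and the initialization, $\cos\theta^*\le4\sqrt{\ell/D}$ and the following hold.*

*(a) If $D$ is odd, then $R_{\rm sing}\le CD\sqrt\ell\,\bar\nu$.*

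*(b) If $D$ is even and $\nu>0$, then some $W\in\mathcal B(CD^2\sqrt\ell\,\bar\nu)$ has $\lambda_{\min}(H(W))\le C\ell/D$.*

**Remark.** Part (a) includes plain random Boolean inputs, for which $\nu=0$. With $D\asymp\ell^3$, all their angles tend to $\pi/2$. Their radius is nevertheless polynomially smaller than that of orthonormal inputs.

**Theorem 5 (The Three-Regime Law).** *Fix $A>1$. Let $n\log^3n\le m\le n^A$ and $\nu=\nu_n\in[0,1]$, and put*
$$R^*=\max\{n^{-1/2},\min\{\nu,n^{-1/4}\}\}.$$
*Consider all data sets, in any dimension, with $\theta^*\ge\pi/4$ and $\sigma\ge\nu$.*

*(a) For every such data set, $R_{\rm act}$, $R_{\rm sing}$ and $R_{\rm ntk}$ are at least $cR^*/\sqrt{\log n}$ with probability $1-o(1)$.*

*(b) For some such data set, $R_{\rm act}\le R_{\rm sing}\le C_AR^*\log^7n$ with probability $1-o(1)$. If $\nu\le\beta$, there is also such a data set for which $R_{\rm ntk}$ obeys this bound.*

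**Remark.** Some restriction on $\nu$ is necessary for the NTK. For orthonormal inputs $H$ is diagonal and $R_{\rm ntk}$ is of constant order.

## 4 Stability Analysis: Where the Exponents Come From

### 4.1 High-Level Proof Strategy

When $\sigma>0$, put $s=\sigma/\sqrt2$ and $G'=G-s^2I$, so that $G'\succeq G/2$. We realize the preactivations $z=X^\top w(0)$ of one neuron as
$$z=g+s\xi,\qquad g=(G')^{1/2}\zeta,\tag{3}$$
where $\zeta,\xi$ are independent standard Gaussian vectors in $\mathbb R^n$. A displacement $u$ changes the $i$th pattern by
$$\Delta_i(u)=\phi'(z_i+x_i^\top u)-\phi'(z_i).$$

Given $g$, the sum $\sum_iv_i\Delta_i(u)$ splits into a centered process and a smooth mean. Sections 4.2 and 4.3 bound these two parts, and Section 4.4 deduces Theorem 1. Sections 4.5–4.7 construct the obstructions, and Section 4.8 proves Theorem 5.

### 4.2 The Centered Part: A Cube-Root Inequality

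**Lemma 6.** *Let $z_1,\dots,z_n$ be independent, and suppose that $z_i$ has density at most $p_i/R$ on $[-R,R]$, where $p_i>0$. For any unit vectors $x_i$ and any $v\in\mathbb R^n$,*
$$\Big(\mathbb E\sup_{\|u\|\le R}\Big|(1-\mathbb E)\sum_iv_i\Delta_i(u)\Big|\Big)^2\le C\Big(\sum_ip_iv_i^2\Big)\Big(1+\sum_ip_i\Big)^{1/3}.$$

**Remark.** Cauchy–Schwarz gives this inequality with exponent $1$ in place of $1/3$. The smaller exponent accounts for the gain from $n^{-1/2}$ to $n^{-1/4}$.

**Proof.** Rescale so that $R=1$ and $\sum_ip_iv_i^2=1$. Put $I_i=\mathbb I\{|z_i|\le1\}$. Since $\Delta_i(u)=I_i\Delta_i(u)$, it suffices to bound the expected supremum of
$$\Big|(1-\mathbb E)\sum_iv_iI_i\phi'(z_i+x_i^\top u)\Big|.$$
Let $h_j=2^{-j}$ and $\tau_j=2^{-3j/2}$. Let $P_j$ denote convolution with $\mathcal N(0,h_j^2)$, and let $J\ge0$ be the least integer with $8^J\ge\sum_ip_i$. We prove the bound $C2^{J/2}$, which implies the lemma.

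**Step 1: One scale.** Suppose that $|v_i'|\le\min\{|v_i|,\tau_j\}$, that $|f|\le1$, and that $\sup_t\int_{-1}^1f(z+t)^2\,dz\le Ch_j$. We claim that
$$\mathbb E\sup_{\|u\|\le1}\Big|(1-\mathbb E)\sum_iv_i'I_iP_jf(z_i+x_i^\top u)\Big|\le C2^{j/2}.\tag{4}$$

Put $S(y)=(1-\mathbb E)\sum_iv_i'I_if(z_i+x_i^\top y)$. For fixed $y$, the summands of $S(y)/\tau_j$ are independent, centered and bounded by $2$. Their total variance is at most $Ch_j/\tau_j^2=C4^j$. Hence $\mathbb Ee^{|S(y)|/\tau_j}\le2e^{C4^j}$.

The centered sum in (4) is the average of $S(y)$ over $y\sim\mathcal N(u,h_j^2I)$. By (F3), for all $\|u\|\le1$ its absolute value is at most
$$\tau_j\Big(\frac{4^j}{2}+\log\mathbb E_{y\sim\mathcal N(0,h_j^2I)}e^{|S(y)|/\tau_j}\Big).$$
Taking expectations and using Jensen's inequality gives $C\tau_j4^j=C2^{j/2}$.

**Step 2: The chain.** The indices with $|v_i|>1$ contribute at most $4\sum_{|v_i|>1}p_i|v_i|\le4$, so we discard them. For each remaining $i$, let $j(i)$ be the largest $j\le J$ with $|v_i|\le\tau_j$. Write
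$$\phi'=P_0\phi'+\sum_{j=1}^{j(i)}(P_j\phi'-P_{j-1}\phi')+(\phi'-P_{j(i)}\phi').$$
We have $P_j\phi'-P_{j-1}\phi'=P_jf_j$, where $f_j(t)=\phi'(t)-\Phi(t/(\sqrt3h_j))$ and $\int f_j^2\le Ch_j$. By (4), all terms except the remainders contribute at most $C\sum_{j\le J}2^{j/2}\le C2^{J/2}$.

**Step 3: The remainders.** For $t\ge0$ we have $1-\Phi(t+1)\le e^{-1/2}(1-\Phi(t))$. It follows that
$$|\phi'-P_j\phi'|\le3P_j\mathbb I_{[-h_j,h_j]}.$$
Put $E_i(u)=I_iP_j\mathbb I_{[-h_j,h_j]}(z_i+x_i^\top u)$ with $j=j(i)$. In absolute value, the centered sum of the remainders is at most
$$3(1-\mathbb E)\sum_i|v_i|E_i(u)+6\sum_i|v_i|\,\mathbb EE_i(u).$$
Grouping by $j(i)$ and applying (4) bounds the expected supremum of the first term by $C2^{J/2}$.

For the second term, use $\mathbb EE_i(u)\le2p_ih_{j(i)}$. If $j(i)<J$, then $|v_i|>\tau_{j(i)+1}$, so $h_{j(i)}|v_i|\le C2^{J/2}v_i^2$. The indices with $j(i)=J$ contribute at most a constant times
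$$2^{-J}\sum_ip_i|v_i|\le2^{-J}\Big(\sum_ip_i\Big)^{1/2}\le2^{J/2}.$$
So the second term is also at most $C2^{J/2}$. ∎

### 4.3 The Smooth Part: Comparison with the Angle Matrix

**Lemma 7.** *Fix $\delta\in(0,1)$. Suppose that $0<R\le c_\delta\,\varepsilon\sigma/\sqrt{\log(n/\gamma)}$, with $c_\delta$ sufficiently small. There is a matrix $Q(g)$ with $0\preceq Q(g)\preceq nI$ and $\mathbb EQ\preceq\delta\varepsilon^2\mho$ such that, for all $v$,*
$$\sup_{\|u\|\le R}\Big(\sum_iv_i\,\mathbb E[\Delta_i(u)\mid g]\Big)^2\le v^\top Q(g)v.$$

**Remark.** For correlated data the smooth part can have a large norm. It is small relative to $\mho$, which is all we need.

**Proof.** Put $F(\zeta)=\sum_iv_i\Phi(g_i/s)$. The sum in the statement equals $F(\zeta+u')-F(\zeta)$, where $u'=(G')^{-1/2}X^\top u$. Since $G'\succeq G/2$, we have $\|u'\|^2\le2R^2$.

The function $F$ is entire. Taylor expansion and Cauchy–Schwarz with weights $2^{-j}$ give
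$$|F(\zeta+u')-F(\zeta)|^2\le\sum_{j\ge1}\frac{(2R)^{2j}}{(j!)^2}\|\nabla^jF(\zeta)\|_{\rm F}^2=:v^\top Q(g)v.$$
Differentiating $\Phi=\phi'*\rho_1$ and using the norm of the $j$th Hermite polynomial gives $|\Phi^{(j)}|\le\sqrt{j!}$. We may assume $R\le s/8$, so $\operatorname{tr}Q\le n(e^{4R^2/s^2}-1)\le n$.

Let $F=\sum_kF_k$ be the Hermite decomposition by degree. If $\zeta'$ is a $t$-correlated copy of $\zeta$, the Gaussian orthant formula gives
$$\mathbb EF(\zeta)F(\zeta')=\sum_{i,l}v_iv_l\Big(\frac14+\frac{\arcsin(tG'_{il})}{2\pi}\Big).$$
Comparing powers of $t$ yields $\mathbb EF_k^2=\kappa_kv^\top(G')^{\circ k}v$. Also $\mathbb E\|\nabla^jF\|_{\rm F}^2\le\sum_kk^j\,\mathbb EF_k^2$. Therefore
$$\mathbb EQ\preceq\sum_k\kappa_k\big(e^{2R\sqrt k}-1\big)^2(G')^{\circ k}.$$

Split this sum at $k_0=C_\delta s^{-2}\log(n/\gamma)$. For $k>k_0$ we have $e^{4R\sqrt k}\le e^{s^2k/2}$ and
$$\|(G')^{\circ k}\|\le\operatorname{tr}(G')^{\circ k}\le ne^{-s^2k}.$$
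If $C_\delta$ is large, these terms have total norm at most $ne^{-s^2k_0/2}\le\delta\gamma/2$. Recall that $\gamma I\preceq\varepsilon^2\mho$.

For $k\le k_0$ we have $(e^{2R\sqrt k}-1)^2\le\delta\varepsilon^2/2$ if $c_\delta$ is small. Moreover $(G')^{\circ k}\preceq G^{\circ k}$, because the difference is a nonnegative diagonal matrix. By (2), these terms sum to at most $\delta\varepsilon^2\mho/2$. ∎

### 4.4 From One Neuron to the Network: Proof of Theorem 1

Put $\Delta=\Psi(W)-\Psi(W(0))$. Fix a small absolute constant $\delta$, and then choose $c_\star$ small and $C_\star$ large.

**Step 1: Initialization.** Apply (F2) to $\mho^{-1/2}\psi\psi^\top\mho^{-1/2}$, where $\psi$ is a column of $\Psi(W(0))$. This matrix has mean $I$ and norm at most $n/\lambda^*$. We obtain
$$(1-\varepsilon/4)\mho\preceq K(W(0))\preceq(1+\varepsilon/4)\mho.$$
By the triangle inequality and (F1), it remains to prove
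$$\frac1m\|\Delta^\top v\|^2\le\frac{\varepsilon^2}{16}\,v^\top\mho v\qquad\text{for all }v\text{ and all }W\in\mathcal B(R).\tag{5}$$

**Step 2: The case $R\le c_\star R_1$.** This step follows the pair estimate of He (2022). With $I_i=\mathbb I\{|z_i|\le R\}$,
$$\Big(\sum_iv_i\Delta_i(u)\Big)^2\le\sum_iv_i^2I_i\sum_jI_j.$$
The pair $(z_i,z_j)$ has density at most $1/(2\pi\sin\theta^*)$. Hence $I_i\sum_jI_j\in[0,n]$ has mean at most $R+nR^2/\sin\theta^*\le\delta\gamma$. Applying (F2) to the diagonal matrix with these entries proves (5).

**Step 3: The case $R\le c_\star R_2$, conditional means.** Use (3) independently for each neuron, and note that $R\le s$. Given $g$, the density of $z_i$ on $[-R,R]$ is at most $3\rho_{2s^2}(g_i)$. So Lemma 6 applies conditionally, with
$$p_i=3R\rho_{2s^2}(g_i)\le1.$$
For $i\ne j$, the expectation $\mathbb E\rho_{2s^2}(g_i)\rho_{2s^2}(g_j)$ is the density at the origin of a centered Gaussian pair with variances $1+s^2$ and covariance $\cos\theta_{ij}$. With the analogous identity for one coordinate, this gives
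$$\mathbb Ep_i\le CR,\qquad\mathbb Ep_ip_j\le CR^2/\sin\theta^*.$$
By Hölder's inequality,
$$\mathbb E\Big[p_i\Big(1+\sum_jp_j\Big)^{1/3}\Big]\le CR^{2/3}\Big(R+\frac{nR^2}{\sin\theta^*}\Big)^{1/3}\le\delta\gamma.\tag{6}$$

For neuron $r$ define
$$Z_r(v)=\sup_{\|u\|\le R}\Big|\sum_iv_i\big(\Delta_{ir}(u)-\mathbb E[\Delta_{ir}(u)\mid g_r]\big)\Big|,\qquad\mu_r(v)=\mathbb E[Z_r(v)\mid g_r].$$
The random variable in (6) lies in $[0,n]$. Lemma 6 and (F2), again for diagonal matrices, give
$$\frac1m\sum_r\mu_r(v)^2\le C\delta\gamma\|v\|^2\qquad\text{for all }v.\tag{7}$$

**Step 4: Uniformity in $v$.** Fix a unit vector $v$ and condition on $g_r$. Replacing $z_i$ by $z_i'$ changes $Z_r(v)$ by at most
$$|v_i|\big(\mathbb I\{|z_i|\le R\}+\mathbb I\{|z_i'|\le R\}\big).$$
The Efron–Stein and bounded-difference inequalities, averaged over $g_r$, give
$$\mathbb E(Z_r-\mu_r)^2\le2R,\qquad\mathbb P(|Z_r-\mu_r|>t)\le2e^{-t^2/2}.$$
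Bernstein's inequality for subexponential variables now shows that
$$\frac1m\sum_r(Z_r-\mu_r)^2\le2R+\delta\gamma\le2\delta\gamma,$$
except with probability $e^{-cm\delta^2\gamma^2}$.

Take a union bound over a $1/2$-net of the unit sphere with at most $5^n$ points. The map $v\mapsto(m^{-1}\sum_rZ_r(v)^2)^{1/2}$ is a seminorm, so its maximum on the sphere is at most twice its maximum on the net. Together with (7), this gives
$$\frac1m\sum_rZ_r(v)^2\le C\delta\gamma\|v\|^2\le C\delta\varepsilon^2v^\top\mho v\qquad\text{for all }v.$$

Finally, Lemma 7 and (F2), applied to $\mho^{-1/2}Q\mho^{-1/2}$, give $m^{-1}\sum_rQ(g_r)\preceq C\delta\varepsilon^2\mho$. Since
$$(\Delta^\top v)_r^2\le2Z_r(v)^2+2v^\top Q(g_r)v,$$
inequality (5) follows for small $\delta$. The total failure probability is at most $3n^{-5}+5^ne^{-cm\delta^2\gamma^2}\le1/n$. ∎

### 4.5 Cancelling with $\sqrt n$ Flips: Proofs of Theorems 2 and 3

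**Proof of Theorem 2.** The hypothesis implies $\ell\le cn$. Put $N=\lceil4\sqrt{n\ell}\rceil$ and $h=48N/n$, so that $N\ge16\ell$ and $h\le1$. Draw $v$ uniformly from $\{\pm1\}^n$, independently of the weights. For one neuron let $F=\sum_iv_i\phi'(z_i)$. By Hoeffding's inequality, $|F|\le N$ except with probability $2e^{-8\ell}$.

Use (3) and put $q(t)=\mathbb P(|t+s\xi_1|\le h)$. Then $|q'|\le h/s^2$. The sum $\sum_iq(g_i)$ has mean at least $nh/3$ and is $h\sqrt n\|X\|/s^2$-Lipschitz in $\zeta$. By Gaussian concentration it is at least $nh/6=8N$, except with probability
$$\exp\big(-ns^4/(72\|X\|^2)\big)\le e^{-8\ell}.$$
On that event, the conditional Chernoff bound gives at least $4N$ indices with $|z_i|\le h$, except with probability $e^{-N}$. Among these indices each value of $v_i\operatorname{sign}z_i$ occurs at least $N$ times, except with probability $2e^{-N/2}$.

Flipping pattern $i$ changes $F$ by $-v_i\operatorname{sign}z_i$. So flipping a suitable set of $|F|$ of these patterns makes $F$ zero. Put $a_i=-2z_i$ on that set and $a_i=0$ elsewhere. The displacement $u=XG^{-1}a$ makes exactly these flips, and
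$$\|u\|\le2h\sqrt N/\sigma\le C\sigma^{-1}\ell^{3/4}n^{-1/4}.$$
By a union bound this succeeds for all neurons, and then $\Psi(W)^\top v=0$. ∎

**Proof of Theorem 3.** Let $\beta\le1/2$ be a small constant. In $\mathbb R^{n+1}$ take
$$x_j=\frac{e_0+e_j}{\sqrt2}\quad(1\le j<n),\qquad x_n=\sqrt{1-\beta^2}\,e_0+\beta e_n.$$
Then $\theta^*\ge\pi/4$ and $\sigma\ge\beta$. With $S=\sum_{j<n}v_j$, the first two terms of (2) give
$$v^\top\mho v\ge\frac14(S+v_n)^2+\frac1{4\pi}\Big(S+\sqrt{2(1-\beta^2)}\,v_n\Big)^2+\frac1{4\pi}\sum_{j<n}v_j^2\ge c\|v\|^2.$$
Thus $\lambda^*\ge c$, with $c$ independent of $\beta$.

Put $L=\lceil\sqrt n/\beta\rceil$. Choose $v_j=(-1)^j$ for $j<n$ and $v_n=L/\sqrt{2(1-\beta^2)}$. For a neuron with patterns $\psi_i$, let $F=\sum_{j<n}v_j\psi_j$. Then
$$\Big\|\sum_iv_i\psi_ix_i\Big\|^2\le\frac12(F+L\psi_n)^2+\frac n2+\beta^2L^2.\tag{8}$$

Write $\zeta_0,\dots,\zeta_n$ for the initial coordinates of the neuron. Given $\zeta_0$, the patterns $\psi_j$ with $j<n$ are i.i.d., so $\mathbb EF^2\le n$ and $\mathbb EF^4\le Cn^2$.

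Put $h=C_\beta/\sqrt n$. Call the neuron good if $|F|\le L$ and each of the intervals $(0,h]$ and $[-h,0)$ contains $\zeta_0+\zeta_j$ for at least $2L$ even indices $j<n$. If $C_\beta$ is large, the second condition has conditional probability $1-o(1)$, uniformly for $|\zeta_0|\le1/\beta$. By Chebyshev's inequality, a neuron is therefore bad with probability at most $2\beta^2+o(1)$. With probability tending to one, at most $4\beta^2m$ neurons are bad and $m^{-1}\sum_rF_r^2\le2n$.

Changing coordinate $j$ affects only $\psi_j$. So a good neuron can reach $F=-L\psi_n$ by moving at most $2h\sqrt{2L}=O_\beta(n^{-1/4})$. Leave the bad neurons fixed.

By (1) and (8), $v^\top H(W)v\le Cn$, while $\|v\|^2\ge n/(2\beta^2)$. Hence $\lambda_{\min}(H(W))\le C\beta^2\le\lambda^*/2$ for small $\beta$. Both claims follow from (F1). ∎

### 4.6 Rounded Halfspaces Correlate with Parity

Let $\chi(b)=\prod_jb_j$ on $\{\pm1\}^D$. If all entries of $k\in\mathbb Z^D$ are odd, then $\mathrm i^{k_jb_j}=b_j\mathrm i^{k_j}$. Therefore
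$$\exp(\mathrm i\pi k^\top b/2)=\chi(b)\,\mathrm i^{\sum_jk_j}.\tag{9}$$
So parity is determined by $k^\top b$ modulo $4$.

**Lemma 8.** *Let $C\ell^2\le D\le n$ and $10\le M\le n$. Draw $g\sim\mathcal N(0,I_D)$, and let $k_j$ be the odd integer nearest to $Mg_j$. With probability at least $1-e^{-3\ell}$, the following statements hold for $k$, and also with $k+2e_1$ in place of $k$. In them $b$ is uniform on $\{\pm1\}^D$ and $t=k^\top b$.*

*(i) $M\sqrt D/2\le\|k\|\le2M\sqrt D$.*

*(ii) If $D$ is odd, then $\mathbb E_b[\sin(\pi t/2)\operatorname{sign}t]\ge c/\|k\|$.*

*(iii) If $D$ is even, then for all $u\perp k$,*
$$\mathbb P_b(t=0)\le\frac C{\|k\|},\qquad\mathbb E_b\big[\mathbb I\{t=0\}(u^\top b)^2\big]\ge\frac{c\|u\|^2}{\|k\|},\qquad\big\|\mathbb E_b[\cos(\pi t/2)\operatorname{sign}(t)\,b]\big\|\le\frac C{\|k\|^2}.$$

**Proof.** Gaussian tail bounds give (i) and $\|k\|_\infty\le5M\sqrt\ell$ for both vectors, except with probability $e^{-4\ell}$.

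**Step 1: Fourier identities.** With $\operatorname{sign}0=0$, we have
$$\begin{aligned}\sin(\pi t/2)\operatorname{sign}t&=\frac2\pi\int_0^{\pi/2}\frac{\cos t\alpha}{\cos\alpha}\,d\alpha&&(t\text{ odd}),\\ \mathbb I\{t=0\}&=\frac2\pi\int_0^{\pi/2}\cos t\alpha\,d\alpha&&(t\text{ even}),\\ \cos(\pi t/2)\operatorname{sign}t&=-\frac2\pi\int_0^{\pi/2}\sin t\alpha\,\tan\alpha\,d\alpha&&(t\text{ even}).\end{aligned}\tag{10}$$
The second identity is immediate. For the other two, check $t=1$ and $t=2$, and observe that the integrals at $t>0$ and $t+2$ sum to zero. Negative $t$ follows by symmetry.

Put $\Pi(\alpha)=\prod_j\cos k_j\alpha$ and $T_j=\tan k_j\alpha$. Independence of the coordinates of $b$ gives
$$\mathbb E_b\cos t\alpha=\Pi,\qquad\mathbb E_b[b_j\sin t\alpha]=T_j\Pi,\qquad\mathbb E_b[b_jb_l\cos t\alpha]=-T_jT_l\Pi\quad(j\ne l),\tag{11}$$
where the products are extended continuously. We split the integrals at $\alpha_0=1/(5M\sqrt\ell)$.

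**Step 2: The range $\alpha\ge\alpha_0$.** We first show that $\mathbb E_g|\cos k_j\alpha|\le1-c/\ell$ on this range.

The law of $k_j$ on the odd integers is unimodal, with atoms at most $0.8/M$. Summation by parts gives $|\mathbb E\cos2k_j\alpha|\le0.8/(M\sin2\alpha)$. So $\mathbb E\cos^2k_j\alpha\le0.9$ whenever $\sin2\alpha\ge1/M$.

Otherwise $\alpha\le1/M$ or $\pi/2-\alpha\le1/M$. The event $M/2\le k_j\le M$ has probability at least $c$. On it, $|\cos k_j\alpha|$ is at most $1-c/\ell$ in the first case and at most $\sin1$ in the second. This proves the bound.

Split $\{2,\dots,D\}$ into three blocks of size at least $D/4$. Since $D\ge C\ell^2$, independence and Markov's inequality give
$$\int_{\alpha_0}^{\pi/2}\prod_{j\in B}|\cos k_j\alpha|\,d\alpha\le n^{-10}$$
for all three blocks $B$, except with probability $e^{-4\ell}$.

A factor $1/\cos\alpha$ in (10) can be absorbed by one cosine, because $|\cos k_l\alpha/\cos\alpha|\le|k_l|$ for odd $k_l$. Every resulting product omits at most two cosines, so it contains a whole block. Thus this range contributes at most $n^{-7}$ to each quantity in (ii) and (iii), taking $\|u\|=1$. That is negligible, since $\|k\|^2\le4n^3$.

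**Step 3: The range $\alpha\le\alpha_0$.** Here $|k_j\alpha|\le1$, so
$$0<\Pi\le e^{-\|k\|^2\alpha^2/2},\qquad\|T\|\le2\alpha\|k\|,\qquad\|T-\alpha k\|\le\alpha^3\|k\|_\infty^2\|k\|.$$
Also $\Pi\ge1/2$ for $\alpha\le1/\|k\|$, and $1/\|k\|\le\alpha_0$. Hence $\int_0^{\alpha_0}\Pi\asymp1/\|k\|$. This proves (ii) and the first bound in (iii).

The third bound in (iii) follows from
$$\int_0^{\alpha_0}\|T\|\,\Pi\tan\alpha\,d\alpha\le C\|k\|\int_0^\infty\alpha^2e^{-\|k\|^2\alpha^2/2}\,d\alpha\le\frac C{\|k\|^2}.$$

For the second bound, let $u\perp k$ be a unit vector. By (11), $\mathbb E_b[(u^\top b)^2\cos t\alpha]\ge\Pi\,(1-(u^\top T)^2)$. Since $u^\top T=u^\top(T-\alpha k)$,
$$\int_0^{\alpha_0}\Pi\,(u^\top T)^2\,d\alpha\le\frac{C\|k\|_\infty^4}{\|k\|^5}\le\frac{C\ell^2}{D^2\|k\|}.$$
This is less than half of $\int_0^{\alpha_0}\Pi$, which completes the proof. ∎

### 4.7 Aligning the Flips: Proof of Theorem 4

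The hypotheses imply $D\le n^{1/8}$. The matrix $G-\nu^2I$ is positive semidefinite of rank at most $D$, so $\sigma=\nu$. Hoeffding's inequality gives $|b_i^\top b_j|\le4\sqrt{D\ell}$ for all $i\ne j$, except with probability $n^{-6}$. This proves the angle bound.

In both parts the test vector is $v_i=\chi(b_i)$. Write one initial neuron as $(g,\xi)\in\mathbb R^D\times\mathbb R^n$. We replace $g$ by $y/M$ and keep $\xi$. Its patterns become
$$\psi_i(y)=\phi'(y^\top b_i+\eta_i),\qquad\eta_i=M\nu\sqrt D\,\xi_i/\sqrt{1-\nu^2}.$$
By Gaussian tails, $\|\eta\|_\infty\le5M\bar\nu\sqrt{D\ell}$. Let $k$ be as in Lemma 8. It is independent of the $b_i$.

The constant $c_0$ below is small and absolute, and the constant in $D\ge C\ell^2$ is chosen after it. Both choices of $M$ then lie in $[10,n]$. The exceptional events for one neuron have total probability at most $e^{-2\ell}$, so a union bound covers all neurons.

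**Proof of (a).** Take $M=c_0/(\bar\nu\sqrt{D\ell})$, so that $\|\eta\|_\infty<1$. Put $F(y)=\sum_iv_i\psi_i(y)$. Each $k^\top b_i$ is odd, so
$$F(k)=\sum_i\chi(b_i)\,\mathbb I\{k^\top b_i>0\}.$$
By (9) and Lemma 8(ii), the mean of this sum given $k$ has sign $\sin(\pi\sum_jk_j/2)$. Its absolute value is at least
$$\frac{cn}{M\sqrt D}\ge\frac c{c_0}\sqrt{n\ell}.$$
Hoeffding's inequality bounds the deviation from the mean by $4\sqrt{n\ell}$, so $F(k)$ has that same sign. The same argument shows that $F(k+2e_1)$ has the opposite sign.

The hyperplanes $y^\top b_i+\eta_i=0$ are pairwise nonparallel and contain neither $k$ nor $k+2e_1$. After an arbitrarily small change of its endpoints, the segment between these points crosses the hyperplanes one at a time. Along it the integer $F$ changes in steps of $\pm1$. So $F(y)=0$ at some $y$ with $\|y-Mg\|\le\sqrt D+3$.

The neuron moves by at most $(\sqrt D+3)/M\le CD\sqrt\ell\,\bar\nu$. Doing this for every neuron gives $\Psi(W)^\top v=0$.

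**Proof of (b).** Take $M=c_0/(\bar\nu D^{3/2}\sqrt\ell)$. Then
$$\|\eta\|_\infty\le\frac{5c_0}D,\qquad\frac n{\|k\|}\ge\frac{D\sqrt{n\ell}}{2c_0},\qquad\frac n{\|k\|^2}\le\sqrt n.\tag{12}$$
The last bound uses $\bar\nu\le n^{-1/4}D^{-2}$.

**Step 1: Sample estimates.** Put $t_i=k^\top b_i$ and $S=\{i:t_i=0\}$. By (9), $\cos(\pi t_i/2)=\varsigma v_i$ for a sign $\varsigma$ that depends only on $k$. In particular $\varsigma v_i=1$ on $S$. Define
$$a=\frac\varsigma2\sum_iv_i(1+\operatorname{sign}t_i)\,b_i.$$
Since $\mathbb E[\chi(b)b]=0$, Lemma 8(iii) and (12) give $\|\mathbb E[a\mid k]\|\le C\sqrt n$.

Apply Hoeffding's inequality to $|S|$ and to the entries of $a$ and of $\sum_{i\in S}b_ib_i^\top$. Apply its subgaussian form to $k^\top a/\|k\|$, whose summands are dominated by $|t_i|/\|k\|$. With Lemma 8(iii) and (12), we obtain
$$\|a\|\le C\sqrt{nD\ell},\qquad\frac{|k^\top a|}{\|k\|}\le C\sqrt{n\ell},\qquad|S|\le\frac{Cn}{\|k\|},\qquad\sum_{i\in S}(u^\top b_i)^2\ge\frac{cn\|u\|^2}{\|k\|}\tag{13}$$
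for all $u\perp k$.

**Step 2: A local minimum near $k$.** On the disc $U=\{u\perp k:\|u\|\le D^{-1/2}\}$ define
$$\Lambda(u)=\varsigma\sum_iv_i\,\phi(t_i+u^\top b_i+\eta_i).$$
On $U$ we have $|u^\top b_i|\le1$. The terms with $i\notin S$ are affine, because $|t_i|\ge2$. The terms with $i\in S$ have coefficient $+1$. So $\Lambda$ is convex, and
$$\Lambda(u)-\Lambda(0)\ge a^\top u+\frac12\sum_{i\in S}|u^\top b_i|-2|S|\,\|\eta\|_\infty.$$
Use $|u^\top b_i|\ge(u^\top b_i)^2$ together with (12) and (13). When $\|u\|=D^{-1/2}$, the right side is at least
$$(c-Cc_0)\frac n{D\|k\|}>0.$$
Hence $\Lambda$ has a minimizer $u_*$ in the relative interior of $U$.

**Step 3: The gradient at the minimum.** Put $\psi_i=\psi_i(k+u_*)$ and $q=\sum_iv_i\psi_ib_i$.

Since $\nu>0$, the vector $\eta$ has a density and is independent of the $b_i$. Almost surely, no $D+1$ of the hyperplanes $y^\top b_i+\eta_i=0$ have a common point. So at most $D$ terms of $\Lambda$ have a kink at $u_*$.

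The condition $0\in\partial\Lambda(u_*)$ therefore bounds the projection of $q$ onto $k^\perp$ by $D^{3/2}$. In the remaining direction,
$$k^\top q=\sum_iv_i\phi(t_i)=\varsigma\,k^\top a.$$
By (13), $\|q\|^2\le D^3+Cn\ell$. Consequently
$$\Big\|\sum_iv_i\psi_ix_i\Big\|^2\le\frac{\|q\|^2}D+\nu^2n\le\frac{Cn\ell}D.$$
The neuron has moved by at most $(\sqrt D+1)/M\le CD^2\sqrt\ell\,\bar\nu$. Since $\|v\|^2=n$, the claim follows from (1). ∎

### 4.8 Piecing Together the Three Regimes: Proof of Theorem 5

If $\theta^*\ge\pi/4$, Geršgorin's theorem gives $G^{\circ k}\succeq I/2$ for $k\ge2\log_2(2n)$. By (2) and (F1),
$$\lambda_0\ge\lambda^*\ge c/\sqrt{\log n}.$$
This estimate is known; see Becchetti, Russo and Skorupinski (2026). Part (a) now follows from Theorem 1 with $\varepsilon=1/4$.

For part (b), choose $D\in[\ell^3,\ell^3+2]$, odd for $R_{\rm sing}$ and even for $R_{\rm ntk}$. Put $\bar\nu=\max\{\nu,n^{-1/2}\}$.

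Suppose first that $\bar\nu\le n^{-1/4}D^{-2}$, so that $R^*=\bar\nu$. Apply Theorem 4 with noise level $\bar\nu$. Its radii are at most $C\ell^7R^*$, and $C\ell/D<\lambda_0/2$ for large $n$. By Fubini's theorem, we can fix data in the required class for which the conclusion holds with probability $1-o(1)$ over the initialization.

Otherwise $R^*\ge n^{-1/4}D^{-2}$. Use Theorem 2 with orthonormal inputs for $R_{\rm sing}$, and Theorem 3 for $R_{\rm ntk}$. Again the radii are at most $C\ell^7R^*$. Since $\ell\le(A+1)\log n$, the proof is complete. ∎

## 5 Concluding Remarks and Conjectures

Angular separation protects the activation spectrum up to a radius of about $n^{-1/2}$, and in general no further. Quantitative linear independence extends the protection as far as $n^{-1/4}$, where even orthonormal inputs lose rank.

Our perturbations are adversarial. They limit what can be proved uniformly on a ball. We do not claim that gradient descent finds them, so they are not lower bounds on the width needed for convergence. We have also not optimized the logarithms in Theorem 5.

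We close with two conjectures.

1. For independent uniform points on the sphere in dimension $\log^3n$, at the widths of Theorem 5, we expect $R_{\rm act}\ge n^{-1/4-o(1)}$. This would separate spherical from Boolean data, although their pairwise angles have nearly the same distribution.
2. For orthonormal inputs, we expect that lowering the rank by $q\le n/2$ requires a radius of order $q^{3/4}n^{-1/4}$, up to logarithmic factors.
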